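# Optimal Regret for Biased Dueling Bandits with Unknown Stochastic Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

In the biased dueling bandit problem of Yi, Kang and Li (2024), a win of the first arm is revealed after a random delay and looks like a loss until then. Existing algorithms need the delay distribution or its mean, and their regret bounds are quadratic in the number of arms $K$. We give two algorithms that need no information about the delay. Let $\tau_d$ be the probability that a delay is at most $d$, and let $\Delta_i$ be the gaps to the Condorcet winner. The first algorithm has expected regret $O(d+\tau_d^{-1}\sum_{i\ne1}\log T/\Delta_i)$ for all $d$ simultaneously. We prove a lower bound that matches it up to a universal constant. In particular, the additive cost of delay carries no factor that depends on $K$, $T$ or the gaps. The second algorithm has regret $O(\sqrt{KT/\tau_d}+d\log K)$. Hence the lower bound whose tightness Yi et al. left open is tight for all sufficiently long horizons.

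## 1 Introduction

Search engines and recommendation systems often learn from comparisons between two items, a task modeled by the $K$-armed dueling bandit (Yue et al., 2012). Users take time to respond, and a user who has not yet responded cannot be told apart from one who prefers the default item. Yi et al. (2024) formalized this as the *biased dueling bandit with stochastic delayed feedback*. Their main algorithm, RUCB-Delay, is given the delay distribution on a window of length $M$ and has expected regret

$$
O(MK^2)+\tilde O\Big(\frac1{\tau_1^2}\sum_{i<j}\frac1{\min(\Delta_i^2,\Delta_j^2)}\Big)+O\Big(\sum_{i=2}^K\frac{\log T}{\tau_1^2\Delta_i^2}\Big). \tag{1}
$$

Their second algorithm, MRR-DB-Delay, is given the mean delay. Its bound has leading term $K\sum_i\log(T\Delta_i^2)/\Delta_i$ and delay term $K^2\mathbb E[D]$. They ask whether one can do without any knowledge of the delay, and whether their lower bound $\Omega(\sqrt{KT/\tau_M})$ is tight.

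The main obstacle is that a bad arm may lose only to the Condorcet winner. Comparing all pairs then wastes a factor of $K$. Shifting play gradually toward the winner avoids this waste, but each shift waits for feedback, so even doubling the winner's weight each time takes $\log K$ waiting periods. We show how to carry out order $\log K$ such updates in two waiting periods.

Write $H=\sum_{i\ge2}1/\Delta_i$. Our contributions are as follows.

- We present KO-Delay (Knockout with delayed feedback), which is given only $K$ and $T$. Its expected regret is $O(\min_d\{d+H\log T/\tau_d\})$ (Theorem 1).
- We show that $d+H_0\log T/\tau$ is the exact order of the minimax regret over problems with $H\le H_0$ and $\tau_d\ge\tau$, once $T\ge\max\{d,(H_0/\tau)^4\}$ and $H_0\ge4(K-1)$. This remains true if the delay distribution is known (Theorem 2).
- We present MD-Delay (Mirror Descent with delayed feedback), which is given only $K$. Its expected regret is $O(\min_d\{d\log K+\sqrt{KT/\tau_d}\})$ (Theorem 3).

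### 1.1 Related Work

Without delay, logarithmic regret under the Condorcet assumption was obtained by Zoghi et al. (2014) and Komiyama et al. (2015). Saha and Gaillard (2022) obtained $O(H\log T)$ and $O(\sqrt{KT})$ by letting a bandit algorithm play against itself. Agarwal et al. (2022) studied the batched problem, and Wang and Ding (2026) used knockout tournaments to identify the winner.

Delayed conversions in ordinary bandits were studied by Vernade et al. (2017). When both outcomes are reported, Lancewicki et al. (2021) proved a bound of the same form as Theorem 1 for ordinary bandits. Their successive elimination relies on each arm having its own mean reward. Saha and Gaillard observe that their reduction transfers delay-robust guarantees to duels. However, the natural algorithms to plug in pay more for a fixed delay $d$, even in ordinary bandits. Zimmert and Seldin (2020) pay $\sqrt{dT\log K}$, and Masoudian et al. (2022) pay $dH/\log K+dK^{1/3}\log K$.

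Other work on delayed duels concerns best-arm identification (Brandt et al., 2024) or contextual utility models (Wang et al., 2026; Oh, 2026). To our knowledge, the additive $O(d)$ term is new for Condorcet dueling bandits even when the delay is fixed and known and both outcomes are reported.

Several of our ingredients are borrowed. Randomizing the order of presentation is a standard remedy for position bias (Radlinski and Joachims, 2006). Our weight update combines Prod (Cesa-Bianchi et al., 2007) with fixed share (Herbster and Warmuth, 1998), and Zimmert and Marinov (2024) also add a correction to Prod under bandit feedback. The link between repeated comparisons and replicator dynamics appears in Laslier and Laslier (2017). Comparing all pairs of a small sample to save rounds comes from parallel selection (Reischuk, 1985). MD-Delay uses the self-play of Saha and Gaillard and the regularizer of Zimmert and Seldin. The new step is to sample *future* Prod iterates exactly, by tournaments, while keeping the regret of all exploration under control.

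### 1.2 Organization

Section 2 defines the problem. Section 3 presents KO-Delay and the lower bounds, and Section 4 presents MD-Delay. Section 5 discusses limitations. The appendices contain the deferred proofs.

## 2 Problem Setting

There are $K\ge2$ arms and a horizon $T\ge2$. Arm $i$ beats arm $j$ with probability $\mu_{ij}=1-\mu_{ji}$. Let $A$ be the antisymmetric matrix with entries $a_{ij}=\mu_{ij}-\frac12$. An unknown arm, labeled 1, is a Condorcet winner: $\Delta_i=a_{1i}>0$ for all $i\ne1$. No transitivity is assumed. At each step $t$:

1. The player selects an ordered pair $(u_t,v_t)$, possibly with $u_t=v_t$.
2. The environment draws $X_t\sim\mathrm{Bernoulli}(\mu_{u_tv_t})$. Independently of everything else, it draws a delay $D_t\in\{1,2,\dots\}\cup\{\infty\}$ from a fixed distribution.
3. The player observes $X_s\mathbb I(D_s\le t+1-s)$ for all $s\le t$.

Step $t$ *converts* if $X_t=1$. The regret is

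$$\mathcal R(T)=\sum_{t=1}^T\frac{\Delta_{u_t}+\Delta_{v_t}}2 .$$

This is the model of Yi et al. (2024). Their censoring window $M$ is the special case in which delays above $M$ are replaced by $\infty$.

Let $\tau_d=\mathbb P(D_1\le d)$. Throughout, $d$ ranges over positive integers with $\tau_d>0$, and we assume that one exists. For a nonnegative vector $x$, write $|x|=\sum_ix_i$ and $\Delta(x)=\sum_ix_i\Delta_i=(Ax)_1$. Note that $H\ge2(K-1)\ge K$.

## 3 Algorithm: Optimal Gap-Dependent Regret

### 3.1 Unbiased Reports and Calibration

Both algorithms collect data in *stages*. A stage has a minimum length $G$ and a distribution $\pi$ on a finite set of *labels*, each of which names a pair of arms $(i,j)$. At each step we draw a label from $\pi$ and a fair sign $\xi$. We play $(i,j)$ if $\xi=1$ and $(j,i)$ otherwise. Let $c(\pi)=\mathbb E_\pi(\Delta_i+\Delta_j)/2$.

When a step of the current stage is seen to convert, its label and sign form a *report*. Reports are read in order of arrival, with ties broken by time of play. We read exactly $\nu$ reports, where $\nu$ is a possibly randomized stopping time of the report sequence. The stage ends once these have arrived and at least $G$ steps have passed. All its other feedback is discarded. Define

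$$\Lambda(G)=\tfrac12(\tau_1+\dots+\tau_G).$$

**Proposition 1.** *The reports of a stage are i.i.d. The label has law $\pi$, and given a label naming $(i,j)$, the sign is $1$ with probability $\mu_{ij}$. If $\Lambda(G)>0$, the expected regret of the stage is at most*
$$G\big(1+\mathbb E\nu/\Lambda(G)\big)\,c(\pi).$$

*Proof.* Imagine the stage continued forever. Given the label, the events $\{X_t=1,\xi_t=1\}$ and $\{X_t=1,\xi_t=-1\}$ have probabilities $\mu_{ij}/2$ and $\mu_{ji}/2$. So every label converts with probability $\frac12$. Given the whole sequence $(X_t,D_t)_t$, the labels and signs of the converting steps are therefore i.i.d. with the stated law, and their order of arrival is fixed. This proves the first claim. It also shows that $\nu$ is independent of $(X_t,D_t)_t$.

To bound the length, we may thus fix $\nu\ge1$; for $\nu=0$ the length is $G$. Cut time into blocks of length $G$, and call a step *good* if it is seen to convert by the end of its block. Steps are good independently, with probabilities that sum to $\Lambda(G)$ in each block. If $J$ is the $\nu$-th good step, then

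$$\nu=\mathbb E\sum_{t\le J}\mathbb P(t\text{ is good})\ge\Lambda(G)\,\big(\mathbb E\lceil J/G\rceil-1\big).$$

The stage ends by step $G\lceil J/G\rceil$, so its expected length is at most $G(1+\mathbb E\nu/\Lambda(G))$. By Wald's identity, its expected regret is $c(\pi)$ times its expected length. ∎

Both algorithms run in *epochs* with parameters $G=1,2,4,\dots$, and every stage of an epoch has minimum length $G$. An epoch begins with a *calibration*: play any arm against itself for $G$ steps, and let $n$ be the number of these steps seen to convert by the end. Then $\mathbb En=\Lambda(G)$ and $\operatorname{Var}n\le\Lambda(G)$. For $G\ge2d$ we have $\Lambda(G)\ge G\tau_d/4$, so Chebyshev's inequality gives

$$\mathbb P(n<G\tau_d/8)\le1/16\qquad\text{if }G\ge2d\text{ and }G\tau_d\ge256. \tag{2}$$

In the analysis, we let the last epoch run to completion beyond step $T$.

**Lemma 1.** *Attach a nonnegative cost to each epoch, and let $G^*\ge1$. Suppose that, given any history at the start of an epoch with parameter $G$:*

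- *its expected cost is at most $\Gamma G$;*
- *if $G\ge G^*$, the next epoch starts by step $T$ with probability at most $1/4$.*

*Then the epochs that start by step $T$ have expected total cost at most $6\Gamma G^*$.*

*Proof.* Let $G_0<2G^*$ be the least power of two that is at least $G^*$. The expected total is at most $\Gamma G_0+\Gamma G_0\sum_{j\ge0}2^j4^{-j}=3\Gamma G_0$. ∎

### 3.2 Algorithm

Let $h=\lceil\frac14\log_2K\rceil$, so that $\log K\le3h$ and $16^h\le16K$.

Given an active set $\mathcal A$, a distribution $p$ on $\mathcal A$ and a number $\sigma\in[0,1]$, define random *brackets* recursively.

- A bracket of height $0$ is a single entrant drawn from $p$.
- With probability $\sigma$, a bracket of height $k+1$ is a single entrant drawn uniformly from $\mathcal A$. Otherwise it consists of two independent brackets of height $k$, whose champions meet in a final.

A single entrant is its own champion. Each final is decided by a fair coin with probability $\frac12$, and otherwise by a duel between the two finalists. Different entrants may be the same arm. A bracket of height $k$ has at most $2^k$ entrants, so we can obtain a duel for *every* pair of entrants in one stage and resolve the bracket afterwards.

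**Algorithm 1 (one epoch of KO-Delay, after calibration).** If $n<2Kh$, end the epoch. Otherwise set $\varepsilon=h/n$, $\mathcal A=\{1,\dots,K\}$, $p_i=y_i=1/K$ and $S_i=0$, and let the *filler* $f$ be any arm. For rounds $m=1,2,\dots$:

1. **Budget.** Set $\sigma=\sigma_m=\varepsilon|\mathcal A|$. If $\sigma_1+\dots+\sigma_m>1$, end the epoch without playing this round.

2. **Tournament stage.** Draw independent brackets of heights $0,\dots,h-1$. Give each pair of entrants of the same bracket a label of probability $4^{-h}/h$. Give the remaining probability to a label naming $(f,f)$. Read reports until every pair of entrants has one, and use its first report as its duel. Let $z_0,\dots,z_{h-1}$ be the champions. Reset $f$ to $z_k$ for a uniformly random $k$.

3. **Evaluation stage.** For $i\in\mathcal A$ and $0\le k<h$, let label $(i,k)$ name the pair $(i,z_k)$ and have probability $y_i/(2h)$. Give the remaining probability to a label naming $(f,f)$. Read $\nu\sim\mathrm{Poisson}(24n)$ reports. Let $\bar\xi_{ik}$ be the mean sign for label $(i,k)$, or $0$ if it has no report. Set
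$$s_i=\frac{12y_i}{\varepsilon},\qquad \hat a_{ik}=\frac{\bar\xi_{ik}}{2(1-e^{-s_i})}.$$

4. **Weights and scores.** Set $w^0=p$. For $i\in\mathcal A$ and $k=0,\dots,h-1$, set
$$w_i^{k+1}=(1-\sigma)\,w_i^k\,(1+\hat a_{ik})+\varepsilon. \tag{3}$$
Add to $S_i$ the increment
$$\lambda_i=\sum_{k<h}\log(1+\hat a_{ik})+\frac{b_i}4,\qquad\text{where } b_i=\frac{\varepsilon h}{y_i}.$$

5. **Exploration vector.** Let $\bar w=\frac1h\sum_{k=1}^hw^k$. If $|\bar w|\le2$, set $y=\bar w$. Otherwise keep $y$.

6. **Elimination.** Remove from $\mathcal A$ every arm with $S_i<-2\log T$. If at most one arm remains, *commit*: play that arm (any arm, if none remains) against itself forever. Otherwise restrict $y$ and $w^h$ to $\mathcal A$, and let $p$ be the restricted $w^h$ normalized to sum to one.

At all times $\sigma\le\frac12$, $|y|\le2$, and $y_i\ge\varepsilon$ on $\mathcal A$. There are at most $\sum_{k<h}\binom{2^k}2\le4^h/6$ pairs of entrants. Both label distributions are therefore well defined.

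### 3.3 Regret Analysis

Fix an epoch and condition on its calibration, with $n\ge2Kh$. Let $\mathbb E_m$ denote expectation given the history before round $m$. We add a subscript $m$ to the quantities of round $m$ when needed. Let $M_i$ be the number of rounds played with arm $i$ active. It is bounded, and the event $\{m\le M_i\}$ is determined before round $m$.

The noiseless version of (3) is

$$q^0=p,\qquad q_i^{k+1}=(1-\sigma)\,q_i^k\,\big(1+(Aq^k)_i\big)+\varepsilon\quad(i\in\mathcal A). \tag{4}$$

Put $r_m=\frac1h\sum_{k<h}\Delta(q^k)$. The player cannot compute $q^k$, but the tournaments sample from it exactly.

**Lemma 2.** *Given the history before round $m$, the champion $z_k$ has law $q^k$ for $k<h$, and $\mathbb E_mw^k=q^k$ for $k\le h$. If arm 1 is active, then*
$$\mathbb E_m\,e^{-\lambda_{m,1}}\le e^{-2hr_m/3}.$$

The term $b_i$ measures the sampling noise of arm $i$. It is large only if the arm had small weights when $y$ was last set. In that case, the additions of $\varepsilon$ in (3) have already raised its log-weight by a comparable amount. The next lemma makes this precise.

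**Lemma 3.** *For every arm $i$,*
$$\mathbb E\sum_{m\le M_i}\Big(\lambda_{m,i}+\frac{b_{m,i}}4\Big)\le6h.$$

For $i=1$, the factor $h$ cancels between the two lemmas. This is what removes $\log K$ from the delay term. For $i\ne1$, Lemma 3 limits how long an arm can stay active while it is rarely played.

**Lemma 4.** *In an epoch with $n\ge2Kh$:*

*(a) Arm 1 is removed with probability at most $T^{-2}$.*

*(b) The rounds $m\le M_1$ have expected total regret at most $41G(1+24n/\Lambda(G))$.*

*(c) If $T\ge\max\{K,4\}$, the epoch ends without committing with probability at most $T^{-2}+150\sqrt{H\log T/n}$.*

Together with Lemma 1, this yields our main result. The proofs are in Appendix A.

**Theorem 1.** *There is a universal constant $C$ such that, for every preference matrix with a Condorcet winner, every delay distribution and every $d$, KO-Delay satisfies*

$$
\mathbb E[\mathcal R(T)]\le C\left(d+\min\left\{\frac1{\tau_d}\sum_{i=2}^K\frac{\log T}{\Delta_i},\ \sqrt{\frac{KT\log K}{\tau_d}}\right\}\right).
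$$

**Remark 1.** The choice $d=1$ gives $O(H\log T/\tau_1)$. This removes the first two terms of (1) and both squares in the third. The choice $d=M$ gives $O(M+H\log T/\tau_M)$, which is meaningful even if $\tau_1=0$. Taking $d$ to be the median delay gives $O(H\log T+\operatorname{median}(D))$. The median is at most $2\mathbb E[D]$ and can be finite when the mean is not. By comparison, MRR-DB-Delay has delay term $K^2\mathbb E[D]$.

Neither term of the gap-dependent bound can be improved in general. The following theorem is proved in Appendix C.

**Theorem 2.** *Let the delay be $d$ with probability $\tau\in(0,1]$ and infinite otherwise, and let the player know this. There is a universal constant $c>0$ such that the following hold.*

*(a) If $H_0\ge4(K-1)$ and $T\ge\max\{d,(H_0/\tau)^4\}$, then every algorithm has $\mathbb E[\mathcal R(T)]\ge c\,(d+H_0\log T/\tau)$ on some instance with $H\le H_0$.*

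*(b) If $T\ge\max\{d,K/\tau\}$, then every algorithm has $\mathbb E[\mathcal R(T)]\ge c\,(d+\sqrt{KT/\tau})$ on some instance.*

*(c) For any $\Delta_2,\dots,\Delta_K\in(0,\frac14]$, there is an instance with these gaps on which $\liminf_T\mathbb E[\mathcal R(T)]/\log T\ge cH/\tau$ for every algorithm whose expected regret is at most $T^{o(1)}$ on all instances.*

The square-root term in (b) is the lower bound of Yi et al. (2024). We include it because it follows from the same inequality.

## 4 Algorithm: Optimal Leading Term in the Worst Case

### 4.1 Algorithm

The gap-free bound of Theorem 1 has an extra factor $\sqrt{\log K}$ in its leading term. MD-Delay removes it, at the price of a factor $\log K$ in the additive term. Let $\eta=\sqrt K/h$, which is at least $1$. Let $\mathrm B$ be the Bregman divergence of $\sum_i\psi(x_i)$, where

$$\psi(x)=3\big(x\log x-4\sqrt x/\eta\big).$$

**Algorithm 2 (one epoch of MD-Delay, after calibration).** If $n<\eta^2$, end the epoch. Otherwise start from the uniform distribution $p$ and repeat the following for $\lceil n/\eta^2\rceil$ rounds.

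1. Run a stage in which label $(i,j)$ has probability $p_ip_j$ and $\nu\sim\mathrm{Poisson}(n)$. Let $L_i$ be the number of reports with first index $i$ and sign $-1$.
2. With $s_i=np_i$ and $\theta_i=\min\{1,\eta\sqrt{p_i}\}$, set
$$\hat g_i=\frac12-\frac{\theta_i}4-(1-\theta_i)\frac{L_i}{s_i}-\theta_i\frac{L_i(L_i-1)}{s_i^2}.$$
3. Replace $p$ by the maximizer of $\langle x,\hat g\rangle-\mathrm B(x,p)$ over probability vectors $x$.

### 4.2 Regret Analysis

The mean of $\hat g_i$ is $(Ap)_i-\theta_i(Ap)_i^2$. The quadratic correction, in the spirit of Prod, cancels the part of the mirror descent error that does not decrease with $n$. It costs the winner at most half of its gain, since $0\le(Ap)_1\le\frac12$. The following results are proved in Appendix B.

**Lemma 5.** *In an epoch with $n\ge\eta^2$, we have $\mathbb E\sum_m\Delta(p_m)\le62h$.*

**Theorem 3.** *There is a universal constant $C$ such that, for every preference matrix with a Condorcet winner, every delay distribution, and all $d$ and $T$, MD-Delay satisfies*
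$$\mathbb E[\mathcal R(T)]\le C\Big(\sqrt{KT/\tau_d}+d\log K\Big).$$

**Remark 2.** With $d=M$, the bound is $O(\sqrt{KT/\tau_M})$ whenever $T\ge\tau_MM^2\log^2K/K$. So the lower bound of Yi et al. is tight in this range. Some condition on $T$ is necessary, because of the term $d$ in Theorem 2(b).

## 5 Discussion

The regret of the biased dueling bandit splits into the undelayed rate, divided by the probability of timely feedback, and a constant number of waiting periods. No knowledge of the delay is needed to achieve this.

Our guarantees are in expectation. The constants are large and unoptimized, and we report no experiments. Optimality holds over the classes in Theorem 2, and we do not claim it for each individual instance and delay distribution. We leave open whether the term $d$ can be reduced to $d\max_i\Delta_i$, and how far the logarithms in the gap-free bounds can be reduced for short horizons. Proposition 1 also uses the independence of the delay from the pair, so pair-dependent delays would need a further argument.

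## A Regret Analysis of KO-Delay

### A.1 Proof of Lemma 2

All statements are conditional on the history before round $m$.

**Champions.** Given the brackets, the first signs of distinct labels are independent, by Proposition 1. Hence $z_0,\dots,z_{h-1}$ are independent. A final uses a pair of entrants from different halves, and neither half used that pair. So a finalist $i$ advances against a finalist $j$ with probability $(1+a_{ij})/2$. If the finalists are independent with law $q$, the champion is $i$ with probability

$$2q_i\sum_jq_j\frac{1+a_{ij}}2=q_i\big(1+(Aq)_i\big).$$

Since $\sigma/|\mathcal A|=\varepsilon$, induction shows that the champion of a bracket of any height $k$ has law $q^k$. In particular, $|q^k|=1$.

**Estimates.** Condition also on the tournament stage and on $f$. By Poisson thinning, the reports of different labels are independent, and the number $N$ of reports with label $(i,k)$ is Poisson with mean $s=s_i\ge12$.

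Put $a=a_{iz_k}$ and $\beta=1/(1-e^{-s})$, so that $\beta^2\le\frac32$ and $\beta-1\le1/s$. Given $N\ge1$, the variable $\bar\xi_{ik}/2$ has mean $a$ and variance at most $1/(4N)$. Moreover,

$$\mathbb E\frac{\mathbb I(N\ge1)}N\le\mathbb E\frac2{N+1}\le\frac2s.$$

It follows that

$$|\hat a_{ik}|\le\frac23,\qquad\mathbb E\hat a_{ik}=a,\qquad\operatorname{Var}\hat a_{ik}\le(\beta-1)a^2+\frac{\beta^2}{2s}\le\frac1s. \tag{5}$$

The conditional law of the vector $(\hat a_{ik})_i$ depends only on $z_k$. Since the champions are independent, these $h$ vectors remain independent when we drop the extra conditioning. Also, $\mathbb E_m\hat a_{ik}=(Aq^k)_i$. The vector $w^k$ depends only on estimates with second index below $k$. Comparing (3) with (4) gives $\mathbb E_mw^k=q^k$ by induction.

**The winner's score.** For $i=1$ we have $a=\Delta_{z_k}\in[0,\frac12]$. The identity

$$\frac1{1+x}=\frac1{1+a}-\frac{x-a}{(1+a)^2}+\frac{(x-a)^2}{(1+a)^2(1+x)}$$

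and (5) give

$$\mathbb E_m\Big[\frac1{1+\hat a_{1k}}\,\Big|\,z_k\Big]\le\frac1{1+a}+\frac3{s_1}\le1-\frac23\Delta_{z_k}+\frac{b_1}{4h}.$$

Average over $z_k$, use $1+x\le e^x$, and multiply over the independent indices $k$. We obtain

$$\mathbb E_m\prod_{k<h}(1+\hat a_{1k})^{-1}\le\exp\big(-\tfrac23hr_m+\tfrac14b_1\big),$$

which is the claim. ∎

### A.2 Proof of Lemma 3

For an active arm $i$, put

$$\ell_i=\sum_{k<h}\log(1+\hat a_{ik}),\qquad V_i=\sum_{k=1}^h\frac{\varepsilon}{w_i^k}.$$

Rewrite (3) as $w_i^{k+1}(1-\varepsilon/w_i^{k+1})=(1-\sigma)w_i^k(1+\hat a_{ik})$. Take logarithms, use $\log(1-x)\le-x$ on the left and $\log(1-\sigma)\ge-2\sigma$ on the right, and sum over $k$. This gives

$$\ell_i+V_i\le\log(w_i^h/p_i)+2h\sigma.$$

Let $Z_m=|w_m^h|$, computed before elimination. Then $w^h_{m,i}/Z_m\le p_{m+1,i}$ for $m<M_i$, and $w^h_{m,i}/Z_m\le1$ for $m=M_i$. Since $p_{1,i}=1/K$ and the played rounds have $\sum_m\sigma_m\le1$, telescoping gives

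$$\sum_{m\le M_i}(\ell_{m,i}+V_{m,i})\le\log K+2h+\sum_{m\le M_i}\log Z_m.$$

By Lemma 2, $\mathbb E_mZ_m=1$, so $\mathbb E_m\log Z_m\le0$. Therefore

$$\mathbb E\sum_{m\le M_i}(\ell_{m,i}+V_{m,i})\le5h. \tag{6}$$

The inequality of arithmetic and harmonic means gives $\varepsilon h/\bar w_i\le V_i$. By step 5, for $m<M_i$,

$$b_{m+1,i}\le V_{m,i}+b_{m,i}\,\mathbb I(|\bar w_m|>2).$$

Since $\mathbb E_m|\bar w_m|=1$, Markov's inequality gives

$$\mathbb E_m\,\mathbb I(|\bar w_m|>2)\le\tfrac12. \tag{7}$$

The value $b_{m,i}$ is determined before round $m$, and $b_{1,i}\le h$. Summing and rearranging, we get

$$\tfrac12\,\mathbb E\sum_{m\le M_i}b_{m,i}\le h+\mathbb E\sum_{m\le M_i}V_{m,i}.$$

Combine this with (6) and the identity $\lambda_i+b_i/4=\ell_i+b_i/2$. ∎

### A.3 Proof of Lemma 4

**Part (a).** By Lemma 2, $e^{-S_1}$, stopped after round $M_1$, is a nonnegative supermartingale starting at $1$. Arm 1 is removed only if this process exceeds $T^2$. By the maximal inequality, that has probability at most $T^{-2}$.

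**Part (b).** Lemma 2 and Jensen's inequality give $\mathbb E_m\lambda_{m,1}\ge\frac23hr_m$ for $m\le M_1$. Lemma 3 then yields

$$\mathbb E\sum_{m\le M_1}r_m\le9. \tag{8}$$

By (4), $\Delta(q^{k+1})\le\frac32\Delta(q^k)+\frac12\sigma$. Hence $\mathbb E_m\Delta(\bar w_m)\le\frac32r_m+\frac12\sigma_m$. The initial $y$ has $\Delta(y)\le\frac12$, and

$$\Delta(y_{m+1})\le\Delta(\bar w_m)+\Delta(y_m)\,\mathbb I(|\bar w_m|>2).$$

Using (7) and (8), we obtain

$$\mathbb E\sum_{m\le M_1}\Delta(y_m)\le2\big(\tfrac12+\tfrac{27}2+\tfrac12\big)=29. \tag{9}$$

*Tournament stage.* Condition on the brackets. Each of the at most $4^h/6$ pairs of entrants first appears after $h4^h$ reports on average. So $\mathbb E\nu\le h16^h/6\le2n$.

Let $e_k$ be the expected sum of the gaps of the entrants of a bracket of height $k$. Then $e_0=\Delta(p)$ and $e_{k+1}\le2e_k+\sigma/2$, so $e_k\le2^k(\Delta(p)+\sigma/2)$. Each such entrant belongs to at most $2^k$ labels. Let $f_m$ be the filler at the start of round $m$. Then

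$$\mathbb E_mc(\pi)\le\Delta_{f_m}+\frac{4^{-h}}h\sum_{k<h}2^{k-1}e_k\le\Delta_{f_m}+\frac{\Delta(p)+\sigma_m/2}{6h}\le\Delta_{f_m}+r_m+\sigma_m.$$

The last step uses $\Delta(p)=\Delta(q^0)\le hr_m$.

*Evaluation stage.* Here $\mathbb E\nu=24n$. The new filler satisfies $\mathbb E_m\Delta_{f_{m+1}}=r_m$, and $|y|\le2$. Thus

$$\mathbb E_mc(\pi)\le\tfrac14\Delta(y_m)+\tfrac12r_m+r_m.$$

By (8) and (9), the expected sum of $c(\pi)$ over both stages of all rounds $m\le M_1$ is at most

$$(\tfrac12+9)+9+1+\tfrac{29}4+\tfrac{27}2<41.$$

Every stage has $\mathbb E\nu\le24n$ given its label distribution, so Proposition 1 proves (b).

**Part (c).** Before its last round, arm $i$ has $S_i\ge-2\log T$. By (5), a round lowers $S_i$ by at most $h\log3\le2h$. So $\sum_{m\le M_i}\lambda_{m,i}\ge-2\log T-2h$, and Lemma 3 gives

$$\varepsilon h\;\mathbb E\sum_{m\le M_i}\frac1{y_{m,i}}=\mathbb E\sum_{m\le M_i}b_{m,i}\le4(8h+2\log T)\le44\log T.$$

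Here we used $h\le1.1\log T$, which holds for $T\ge\max\{K,4\}$.

Let $M_i'=\min\{M_i,M_1\}$ and $U_i=\mathbb E\sum_{m\le M_i'}y_{m,i}$. By Cauchy–Schwarz,

$$(\mathbb EM_i')^2\le\frac{44\log T}{\varepsilon h}\,U_i.$$

By (9), $\sum_i\Delta_iU_i\le29$. A second application of Cauchy–Schwarz, with $\varepsilon/h=1/n$, gives

$$\varepsilon\sum_{i\ge2}\mathbb EM_i'\le\sqrt{\frac{44\log T}n}\sum_{i\ge2}\sqrt{U_i}\le\sqrt{\frac{44\cdot29\,H\log T}n}\le36\sqrt{\frac{H\log T}n}.$$

At least two arms are active in every round, so $\sum_{m\le M_1}\sigma_m\le2\varepsilon\sum_{i\ge2}M_i'$. If the epoch ends in step 1 with arm 1 still active, this sum exceeds $\frac12$, because the next $\sigma$ is at most $\frac12$. By Markov's inequality, this has probability at most $144\sqrt{H\log T/n}$. Adding the probability in (a) completes the proof. ∎

### A.4 Proof of Theorem 1

If $T<\max\{K,4\}$, both bounds follow from $\mathcal R(T)\le T/2$ and $H\ge K$. So assume $T\ge\max\{K,4\}$.

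Define the cost of an epoch as the regret of its calibration and of its rounds $m\le M_1$. By Lemma 4(b) and $\mathbb En=\Lambda(G)$, the expected cost is at most $G/2+41\cdot25\,G\le1026\,G$. This also holds if $\Lambda(G)=0$, since then no round is played.

If arm 1 is never removed, any commitment is to arm 1, so these costs cover all the regret. At most $T$ epochs start by step $T$. By Lemma 4(a), removals of arm 1 therefore add at most $T\cdot T^{-2}\cdot T/2=\frac12$ to the expected regret. It remains to supply $G^*$ in Lemma 1.

**Gap-dependent bound.** Take $G^*=2d+8\cdot1200^2H\log T/\tau_d$, and let $G\ge G^*$. By (2), with probability at least $15/16$ we have $n\ge1200^2H\log T\ge2Kh$. By Lemma 4(c), another epoch follows with probability at most $\frac1{16}+\frac1{16}+\frac18=\frac14$.

**Gap-free bound.** If $T\le Kh/\tau_d$, then $\mathcal R(T)\le T\le\sqrt{KhT/\tau_d}$. Otherwise take $G^*=2d+128\sqrt{KhT/\tau_d}$, and let $G\ge G^*$. Then $G\tau_d\ge128Kh\ge256$. By (2), with probability at least $15/16$ we have $n\ge G\tau_d/8\ge2Kh$.

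In that case, another epoch can follow only after $\sum_m\sigma_m>\frac12$. This takes more than $n/(2Kh)$ rounds of at least $2G$ steps each. Their total length is at least $G^2\tau_d/(8Kh)\ge T$, so the next epoch does not start by step $T$.

In both cases, Lemma 1 gives $\mathbb E[\mathcal R(T)]\le6\cdot1026\,G^*+\frac12$. Since $h=O(\log K)$, the theorem follows. ∎

## B Regret Analysis of MD-Delay

### B.1 Proof of Lemma 5

Condition on the start of a round, and write $a_i=(Ap)_i$. By Proposition 1, $L_i$ is Poisson with mean $s_i(\frac12-a_i)$. Therefore

$$\hat g_i\le\tfrac12,\qquad\mathbb E\hat g_i=a_i-\theta_ia_i^2.$$

A Poisson variable $L$ with mean $x$ has $\operatorname{Var}(L(L-1))=4x^3+2x^2$. Also, $\theta_i^2/s_i\le\eta^2/n\le1$. Hence

$$\operatorname{Var}\hat g_i\le\frac2{s_i}+2\theta_i^2\Big(\frac4{s_i}+\frac2{s_i^2}\Big)\le\frac{14}{s_i},\qquad\mathbb E\hat g_i^2\le\frac94a_i^2+\frac{14}{s_i}. \tag{10}$$

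Let $\mathrm B_\psi$ be the one-dimensional divergence. We claim that

$$\max_{x\ge0}\big\{(x-p_i)\hat g_i-\mathrm B_\psi(x,p_i)\big\}\le\tfrac13p_i\theta_i\hat g_i^2. \tag{11}$$

The maximizer satisfies $\psi'(x)-\psi'(p_i)=\hat g_i\le\frac12$. For $x\ge p_i$, this difference is at least $3\log(x/p_i)$, so $x\le e^{1/6}p_i$. On the interval $(0,e^{1/6}p_i]$,

$$\psi''\ge e^{-1/4}\,\frac3{p_i}\Big(1+\frac1{\eta\sqrt{p_i}}\Big)\ge\frac3{2p_i\theta_i}.$$

The left side of (11) is thus at most $\max_z\{z\hat g_i-3z^2/(4p_i\theta_i)\}$, which equals the right side.

The next iterate $p'$ has positive coordinates, since $\psi'(0+)=-\infty$. Let $\mathbf e_1$ be the point mass on arm 1. The first-order optimality condition and (11) give

$$
\begin{aligned}
\hat g_1&=\mathrm B(\mathbf e_1,p)-\mathrm B(\mathbf e_1,p')+\langle p',\hat g\rangle-\mathrm B(p',p)\\
&\le\mathrm B(\mathbf e_1,p)-\mathrm B(\mathbf e_1,p')+\sum_ip_i\big(\hat g_i+\tfrac13\theta_i\hat g_i^2\big).
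\end{aligned}
$$

Antisymmetry gives $\sum_ip_ia_i=0$. By (10), the last sum has expectation at most

$$-\frac14\sum_ip_i\theta_ia_i^2+\frac5n\sum_i\theta_i\le\frac{5\eta\sqrt K}n.$$

On the other side, $\mathbb E\hat g_1\ge\Delta(p)/2$, because $a_1=\Delta(p)\in[0,\frac12]$. The initial divergence is at most $3\log K+12\sqrt K/\eta\le21h$, and there are at most $2n/\eta^2$ rounds. Summing over the rounds gives

$$\tfrac12\,\mathbb E\sum_m\Delta(p_m)\le21h+10\sqrt K/\eta=31h.\qquad∎$$

### B.2 Proof of Theorem 3

Each stage has $c(\pi)=\Delta(p)$ and $\mathbb E\nu=n$. By Proposition 1, Lemma 5 and $\mathbb En=\Lambda(G)$, an epoch has expected regret at most $G/2+124hG\le125hG$.

If $T\le\eta^2/\tau_d$, then $\mathcal R(T)\le T\le\sqrt{KT/\tau_d}$. Otherwise take $G^*=2d+256\eta\sqrt{T/\tau_d}$, and let $G\ge G^*$. Then $G\tau_d\ge256\eta^2\ge256$. By (2), with probability at least $15/16$ we have $n\ge G\tau_d/8\ge\eta^2$. The epoch then lasts at least $Gn/\eta^2\ge T$ steps. Lemma 1 gives

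$$\mathbb E[\mathcal R(T)]\le750\,hG^*=O\big(d\log K+\sqrt{KT/\tau_d}\big),$$

since $h\eta=\sqrt K$. ∎

## C Lower Bound on the Regret

We prove Theorem 2 by the standard change-of-measure method, which Yi et al. (2024) also use.

Given gaps in $(0,\frac14]$, let $\mu$ be the instance with $a_{1i}=\Delta_i$ in which all other pairs tie. For $k\ge2$, obtain $\mu^k$ from $\mu$ by setting $a_{kj}=-a_{jk}=\Delta_k$ for all $j\ne k$. In $\mu^k$, arm $k$ is the Condorcet winner and every gap equals $\Delta_k$. Write $R(\cdot)$ for expected regret, and let $N_k$ count the steps whose pair contains $k$. Then

$$R(\mu)\ge\tfrac12\sum_{k\ge2}\Delta_k\,\mathbb E_\mu N_k. \tag{12}$$

All observations are functions of the variables $X_t\mathbb I(D_t=d)$, which are conditionally Bernoulli with means in $[\tau/4,3\tau/4]$. Their means under $\mu$ and $\mu^k$ differ only when the pair contains $k$, and then by at most $2\tau\Delta_k$. Since $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, the divergence between the two laws of the history is at most $64\tau\Delta_k^2\,\mathbb E_\mu N_k$.

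The regret is at least $T\Delta_k/4$ under $\mu$ if $N_k>T/2$, and under $\mu^k$ if $N_k\le T/2$. The Bretagnolle–Huber inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ gives

$$R(\mu)+R(\mu^k)\ge\frac{T\Delta_k}8\exp\big(-64\tau\Delta_k^2\,\mathbb E_\mu N_k\big). \tag{13}$$

**Part (c).** If the left side of (13) is at most $T^{o(1)}$, then $\liminf_T\mathbb E_\mu N_k/\log T\ge1/(64\tau\Delta_k^2)$. Substitute this into (12).

**Parts (a) and (b).** Let all gaps equal $\Delta$, and let $R$ be the largest regret among $\mu,\mu^2,\dots,\mu^K$. All these instances have $H=(K-1)/\Delta$. By (12), some $k$ has $\mathbb E_\mu N_k\le2R/((K-1)\Delta)$. So (13) gives

$$R\ge\frac{T\Delta}{16}\exp\Big(-\frac{128\,\tau\Delta R}{K-1}\Big). \tag{14}$$

For (a), take $\Delta=(K-1)/H_0\le\frac14$. Either $R\ge H_0\log T/(512\tau)$, or (14) and $T^{1/4}\ge H_0/\tau$ give

$$R\ge\frac{T^{3/4}}{16H_0}\ge\frac{H_0T^{1/4}}{16\tau}\ge\frac{H_0\log T}{64\tau}.$$

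For (b), take $\Delta=\frac14\sqrt{(K-1)/(\tau T)}\le\frac14$. By (14), either $R\ge(K-1)/(128\tau\Delta)$ or $R\ge T\Delta/(16e)$. Both quantities are of order $\sqrt{KT/\tau}$.

It remains to obtain the term $d$. Take $\Delta=\frac14$, so that $H=4(K-1)$. No feedback arrives before the first $d$ pairs are chosen, so these pairs have the same law under $\mu$ and $\mu^2$. Every arm has gap $\frac14$ in at least one of these two instances. Hence $R(\mu)+R(\mu^2)\ge d/4$. The larger of two lower bounds is at least half their sum, which completes (a) and (b). ∎
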